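# Safe Policy Improvement against Accidents That Were Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement (SPI) promises that a policy trained on logged data loses at most $\zeta$ against the baseline. Such an additive promise says nothing about accidents too rare to appear in the logs. We prove that a multiplicative promise can be kept: every set of states, observed or not, is visited at most $K$ times as often as under the baseline, while the return approaches that of the best policy whose occupancy is at most $K$ times the baseline's.

In finite-horizon tabular MDPs, the promise holds exactly, on average over the dataset, for every dataset size $n$. The regret is $\tilde O(\sqrt{K|\mathcal X||\mathcal A|/n})$, which no learner, even an unsafe one, can improve beyond logarithms. In linear MDPs, which include finite discounted MDPs, polynomially many trajectories also give the promise with high probability, for all sets at once. When the features are unknown, exponentially many trajectories are necessary.

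## 1. Introduction

Batch Reinforcement Learning (RL) trains a policy on trajectories logged by a system already in service. Before replacing that system, one wants to know that the new policy is not worse. SPI provides such guarantees (Thomas et al., 2015; Petrik et al., 2016). SPI with Baseline Bootstrapping (SPIBB; Anonymous; Laroche et al., 2019) pursues them by copying the baseline wherever data are scarce.

These guarantees are additive and scale with the range of the logged rewards. Suppose that the baseline causes a serious accident once in $10^9$ episodes, and that $10^5$ episodes were logged. The accident is almost certainly absent from the data, and the reward may not mention it. A policy that causes it once in $10^4$ episodes can satisfy every additive bound available at this sample size.

We therefore ask for a bound on the *ratio* of the two risks, valid for all accidents, with no lower limit on their probability. Neither risk can be estimated. We show that their ratio can nevertheless be controlled. Section 2 states the criterion.

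Section 3 gives two algorithms. The first, for finite-horizon tabular MDPs, treats the running episode as one more trajectory of the dataset. It needs no count threshold and no confidence parameter. The second, for linear MDPs with arbitrary state spaces, uses baseline bootstrapping to turn additive accuracy into a multiplicative guarantee.

Section 4 shows that the first algorithm is minimax optimal up to logarithms, and that the second cannot be extended to unknown features. Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. The MDP framework

An MDP has a standard Borel state space $\mathcal X$, a finite action set $\mathcal A$ and an initial state $x_0$. Playing a pair $e=(x,a)$ yields a reward in $[0,1]$ with mean $R(e)$. The episode then either ends or moves to a new state, according to a sub-probability kernel $P(\cdot|e)$. Functions of the state are zero once the episode has ended, and $PV(e)=\int V\,dP(\cdot|e)$.

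From every state and under every policy, we assume that the expected number of remaining steps is at most an integer $H$, and that the expected remaining return is at most $V_{max}=1$. Discounting corresponds to ending with probability $1-\gamma$ at each step. An MDP is *layered* if $\mathcal X$ is finite and split into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_{H-1}$, which every episode traverses in order.

Policies may depend on the history. We write $\rho(\pi)$ for the expected return. The occupancy $d^\pi(E)$ is the expected number of visits to a set $E$ of states or of pairs, and $d^\pi(g)$ is the integral of a function $g$. A *sub-policy* is a Markov rule with $\sum_a\pi(a|x)\le1$, whose missing mass stops the episode.

The baseline $\pi_b$ is known and stationary. Its occupancy $d_b$ is unknown. The dataset consists of independent trajectories of $\pi_b$.

### 2.2. Risk-ratio criterion

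**Definition.** Let $K\ge1$. A learner with output $\hat\pi$ is *$K$-safe* on a class of MDPs if, in every MDP of the class,
$$\mathbb E\,d^{\hat\pi}(E)\le K\,d_b(E)\quad\text{for every measurable set of states }E.\tag{1}$$
The expectation is over the dataset and the learner's randomness.

If an accident is a state that ends the episode, (1) says that training and then deploying is at most $K$ times as likely to cause it as keeping the baseline. The same factor bounds the expectation of every nonnegative state cost, even one that is unbounded or never logged. There is no exceptional event of probability $\delta$, which would dwarf the risks in question.

The benchmark is
$$\Pi_K=\{\pi:\ d^\pi\le Kd_b\text{ on pairs}\},\qquad \rho_K=\sup_{\pi\in\Pi_K}\rho(\pi).$$
This class is forced on us in finite MDPs. If $d^\pi(e)>Kd_b(e)$, give $e$ a probability $p$ of leading to a new accident state. As $p\to0$, the change becomes undetectable, and $\pi$ multiplies the risk by more than $K$. Since $\pi_b\in\Pi_K$, competing with $\rho_K$ also gives an additive SPI guarantee.

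Three natural approaches fail.

- **Count thresholds.** Suppose the baseline plays a rewarding action with probability $2N_\wedge/n$, where $N_\wedge$ is the threshold. SPIBB typically moves all the mass to it. Any hidden risk of that action grows by a factor of about $n/(2N_\wedge)$.
- **Capping action ratios.** A cap of $K$ per step allows a risk ratio of $K^H$. A cap of $K$ on the whole trajectory is safe, but allows only $\log K$ nats of change per episode. Even with unlimited data, it can lose a constant against $\rho_K$.
- **Estimating occupancies.** Estimates have no multiplicative accuracy on events rarer than $1/n$.

## 3. SPI with a Bounded Risk Ratio

### 3.1. Methodology

The ratio $d^\pi/d_b$ at a state is an average of the ratios of the flows that enter it. It therefore cannot reach a new maximum where $\pi$ copies the baseline. Unobserved regions are harmless, provided that the flow into them is controlled.

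Two difficulties remain. First, the agent must know how much capacity is left at the places where it deviates. Second, an episode that finds no capacity cannot simply revert to the baseline, as it does in value-based SPIBB (Anonymous). It would add flow to pairs that other episodes already fill. We route such episodes through the unused capacity instead.

### 3.2. Tabular MDPs

Algorithm 1 is a shield around a proposed sub-policy $\pi$. It replays $n$ logged trajectories $(x^i_h,a^i_h)$ alongside the live episode, which has index $0$. All $n+1$ trajectories carry clipped importance weights. Trajectories that meet in a state average their weights.

> **Algorithm 1: Pooled shield**
>
> Set $u^i=1$ for $i=0,\dots,n$. The agent starts in the *steering* mode. For $h=0,\dots,H-1$:
>
> 1. Observe the live state $x=x_h^0$.
> 2. For each state $y$ occupied at step $h$, let $W(y)$ be the mean of $u^i$ over the $i\in\{0,\dots,n\}$ with $x^i_h=y$. Let
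> $$v(y,a)=\min\Big\{K,\ W(y)\frac{\pi(a|y)}{\pi_b(a|y)}\Big\},$$
> with $v(y,a)=0$ if $\pi_b(a|y)=0$.
> 3. If steering, play $a$ with probability $\pi_b(a|x)v(x,a)/W(x)$. With the remaining probability, switch permanently to the *yielding* mode.
> 4. If yielding, play $a$ with probability proportional to $\pi_b(a|x)(K-v(x,a))$.
> 5. Set $u^i=v(x^i_h,a^i_h)$ for $i=0,\dots,n$.

Zero denominators occur with probability zero. The proposal may come from any source independent of the shield's logs.

**Theorem 1** (Exact safety of the shield). *For every layered MDP, every sub-policy $\pi$, every $K\ge1$ and every $n\ge0$, the policy $\hat\pi$ of Algorithm 1 satisfies*
$$\mathbb E\,d^{\hat\pi}(x,a)\le K\,d_b(x,a)\quad\text{for all }(x,a).$$

To measure what the shield preserves, define the *clipped flow* of $\pi$ by $F(x_0)=1$ and
$$F(x,a)=\min\{F(x)\pi(a|x),\,Kd_b(x,a)\},\qquad F(y)=\sum_eF(e)P(y|e).$$
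Its return is $\bar\rho(\pi)=\sum_eF(e)R(e)$. For a Markov policy in $\Pi_K$, we have $\bar\rho(\pi)=\rho(\pi)$.

**Theorem 2** (Fidelity of the shield). *In the same setting,*
$$\mathbb E\,\rho(\hat\pi)\ge\bar\rho(\pi)-\sqrt{\frac{2K|\mathcal X|}{n+1}}.$$

The bound needs no slack: the proposal may saturate the constraint at every step. It remains to learn a good proposal.

> **Algorithm 2: Tabular $K$-safe improvement**
>
> 1. From $n$ trajectories, compute the counts $N(e)$ and the empirical model $\hat R,\hat P$.
> 2. Maximize $\sum_ef(e)\hat R(e)$ subject to $0\le f(e)\le KN(e)/n$ and $\sum_af(x,a)\le f(x)$, where $f(x)=\mathbf 1\{x=x_0\}+\sum_ef(e)\hat P(x|e)$.
> 3. Set $\pi(a|x)=f(x,a)/f(x)$, with $0/0=0$. Deploy $\pi$ through Algorithm 1, using $n$ other trajectories.

**Theorem 3** (Near optimality under exact safety). *For every $n\ge1$, Algorithm 2 is $K$-safe on layered MDPs, and*
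$$\mathbb E\,\rho(\hat\pi)\ge\rho_K-11\sqrt{\frac{K|\mathcal X||\mathcal A|\log(3nH)}{n}}.$$

### 3.3. Linear MDPs

We now allow cycles and infinitely many states. An MDP is *linear* with known features $\phi:\mathcal X\times\mathcal A\to\mathbb R^D$ if $R(e)$ and $PV(e)$ are linear in $\phi(e)$ for every bounded measurable $V$ (Jin et al., 2020). We assume no norm bounds. Finite discounted MDPs are linear with $D=|\mathcal X||\mathcal A|$.

Trajectories may never meet, so pooling is useless, and we return to a bootstrapped set. For a list $\mathcal S=(e_1,\dots,e_k)$ of pairs, let $\alpha_{\mathcal S}(e)$ be the solution of $\phi(e)=\sum_i\alpha_i\phi(e_i)$ of least Euclidean norm. Its norm is $\infty$ if there is no solution.

> **Algorithm 3: Linear $K$-safe improvement** (parameters are set in Appendix B.5)
>
> 1. Sample $J$ lists $\mathcal S_1,\dots,\mathcal S_J$ of $k$ logged pairs each. Let
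> $$\mathfrak B=\{e:\ \|\alpha_{\mathcal S_j}(e)\|>1\text{ for some }j\}.$$
> 2. Let $\psi(e)=J^{-1/2}(\alpha_{\mathcal S_1}(e),\dots,\alpha_{\mathcal S_J}(e))$ outside $\mathfrak B$, and $\psi=0$ on $\mathfrak B$. Define
> $$\operatorname{viol}(\pi)=\max_{\|\theta\|\le1}\big[d^\pi(\langle\theta,\psi\rangle)-K\,d_b(\langle\theta,\psi\rangle_+)\big]\ \ge0.$$
> 3. Among policies that copy the baseline's probabilities on $\mathfrak B$, use the remaining data to find one with high return and small $\operatorname{viol}$ (Appendix B.4).
> 4. At the start of each episode, choose this policy with probability $1-\epsilon$, and $\pi_b$ otherwise.

The key fact is that any policy copying the baseline on $\mathfrak B$ has risk ratio at most $K+\beta\operatorname{viol}(\pi)$, with $\beta$ polynomial (Lemma 3). This reduces infinitely many multiplicative constraints to one additive constraint.

**Theorem 4** (Safe policy improvement in linear MDPs). *Let $K\ge1$ and $\epsilon,\delta\in(0,1)$. Algorithm 3 can be run with $\operatorname{poly}(D,H,K,1/\epsilon,\log(1/\delta))$ trajectories, in time polynomial in these quantities and $|\mathcal A|$, so that:*

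*(i) it is $K$-safe on all linear MDPs with features $\phi$;*

*(ii) in each of them, with probability at least $1-\delta$,*
$$\rho(\hat\pi)\ge\rho_K-\epsilon\qquad\text{and}\qquad d^{\hat\pi}(E)\le K\,d_b(E)\ \text{ for all measurable }E\subseteq\mathcal X.$$

The sample size depends neither on the number of states nor on how small $d_b(E)$ is.

### 3.4. Discussion

| Approach | Quantity controlled | Bounds unobserved risks | Competes with $\Pi_K$ |
|---|---|---|---|
| SPIBB and refinements | return, additively | no | not claimed |
| Pessimistic or ratio-based batch RL | return, additively | no | yes, under their assumptions |
| Trajectory quantilizers | trajectory ratio | yes | no |
| Algorithms 2 and 3 | occupancy ratio | yes | yes |

*Table 1: Guarantees of the main approaches.*

Refinements of SPIBB aim at smaller additive losses (Wienhöft et al., 2023; Sharma et al., 2024). Pessimism attains the minimax additive rate against a covered optimal policy (Li et al., 2024). Zhan et al. (2022) compete with policies of bounded occupancy ratio, but do not guarantee that their output has bounded ratio.

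Bounding a density ratio as protection against unknown costs is the idea of quantilizers (Taylor, 2016). Laidlaw et al. (2025) argue that the ratio should be taken between occupancies, and give a guarantee in terms of the true $\chi^2$ divergence. Conformal policy control (Prinster et al., 2026) clips action ratios and calibrates the clipping on a bounded, observed loss. To our knowledge, no earlier method enforces a pointwise occupancy ratio from finite data while competing with $\Pi_K$.

Several tools are borrowed:

- Averaging weights within a state is marginalized importance sampling (Xie et al., 2019).
- Treating the test trajectory symmetrically with the logs follows conformal prediction (Tibshirani et al., 2019), and resembles conditional particle filters (Andrieu et al., 2010).
- The clipped flow is a variant of the recursively clipped occupancy of Huang et al. (2023).
- The set $\mathfrak B$ follows the knows-what-it-knows principle (Li et al., 2008), and the constraint on it is that of $\Pi_b$-SPIBB.
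- Appendix B uses a sensitivity bound in the style of Langberg & Schulman (2010), and the reduction of convex constraints to online learning (Miryoosefi et al., 2019).

## 4. Lower bounds

### 4.1. The tabular rate is optimal

**Theorem 5** (Minimax lower bound). *Let $K\ge2$, $|\mathcal X|\ge2$, $|\mathcal A|\ge3$ and $n\ge K|\mathcal X||\mathcal A|\log|\mathcal A|$. For every learner using $n$ trajectories, safe or not, there are a layered MDP and a baseline such that*
$$\mathbb E\,\rho(\hat\pi)\le\rho_K-\frac1{256}\sqrt{\frac{K|\mathcal X||\mathcal A|}{n\log|\mathcal A|}}.$$

In layered MDPs, exact protection against all unobserved accidents thus costs at most logarithmic factors in minimax regret.

### 4.2. Unknown features

For additive guarantees, an unknown model from a finite class costs only the logarithm of the class size (Uehara & Sun, 2022). This fails for $K$-safety.

**Theorem 6** (Exponential cost of unknown features). *Let $K\ge2$ and let $\ell\ge32\log(16K)$ be an integer. There is a family of $2^{O(\ell^2)}$ layered MDPs with common states, two actions, a common baseline and $H=\ell+2$, each linear in dimension $2\ell+2$ for its own features. It has a member $M_0$ with $\rho(\pi_b)=1/2$ and $\rho_K=1$ such that every learner that is $K$-safe on the family, and uses $n\le2^\ell/(16(\ell+1))$ trajectories, has $\mathbb E\,\rho(\hat\pi)\le3/4$ in $M_0$.*

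The same policy maximizes the return in every member of this family. The whole difficulty lies in knowing whether it is safe.

## 5. Conclusion and future work

A batch learner can improve on its baseline while bounding the relative risk of accidents that it has never seen. This is possible at the minimax rate in layered MDPs, and at polynomial cost in linear MDPs. It can be exponentially expensive when the representation is unknown.

The results require a known baseline that generated the data, and Markov dynamics, including for the accidents. The sharp rate concerns layered MDPs and risk averaged over the dataset. The polynomial in Theorem 4 is large and was not optimized. The optimal rates with cycles, or with a guarantee conditional on the dataset, remain open.

## Bibliography

Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 2010.

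Anonymous. Safe policy improvement with baseline bootstrapping. Early version of Laroche et al. (2019).

Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Laidlaw, C., Singhal, S., and Dragan, A. Correlated proxies: a new definition and improved mitigation for reward hacking. *ICLR*, 2025.

Langberg, M. and Schulman, L. Universal ε-approximators for integrals. *SODA*, 2010.

Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

Li, L., Littman, M., and Walsh, T. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

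Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

Petrik, M., Ghavamzadeh, M., and Chow, Y. Safe policy improvement by minimizing robust baseline regret. *NIPS*, 2016.

Prinster, D., Fannjiang, C., Park, J. W., Cho, K., Liu, A., Saria, S., and Stanton, S. Conformal policy control. *ICML*, 2026.

Sharma, A., Benac, L., Parbhoo, S., and Doshi-Velez, F. Decision-point guided safe policy improvement. arXiv:2410.09361, 2024.

Taylor, J. Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.

Thomas, P., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015.

Tibshirani, R., Barber, R., Candès, E., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

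Wienhöft, P., Suilen, M., Simão, T., Dubslaff, C., Baier, C., and Jansen, N. More for less: safe policy improvement with stronger performance guarantees. *IJCAI*, 2023.

Xie, T., Ma, Y., and Wang, Y.-X. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs for tabular MDPs (Section 3.2)

### A.1. Exact safety

*Proof of Theorem 1.* Let $\mathbb P$ be the joint law of the logs and the live episode. Let $\mathbb Q$ be the law under which trajectory $0$ also follows $\pi_b$, with $W,v,u$ computed by the same formulas. Under $\mathbb Q$, the $n+1$ trajectories are i.i.d., and the formulas treat them symmetrically.

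Let $C_h$ consist of the states $x_h^0,\dots,x_h^n$ and the function $W$ of step $h$. We show by induction that, at the start of step $h$, for every value $c$ of $C_h$ with live state $x$,
$$\begin{aligned}\mathbb P(C_h=c,\text{steering})&=W(x)\,\mathbb Q(C_h=c),\\ \mathbb P(C_h=c,\text{yielding})&\le(K-W(x))\,\mathbb Q(C_h=c).\end{aligned}\tag{2}$$
This holds for $h=0$, where $W=1$.

*Actions.* The agent has not yet read the logged actions of step $h$. Given $C_h$ and the mode, they are therefore independent baseline actions, independent of the live action.

Let $s=\sum_a\pi_b(a|x)v(x,a)\le W(x)$. After line 3, the yielding mass is at most $(K-W(x))+(W(x)-s)=K-s$ times $\mathbb Q(C_h=c)$. This mass plays $a$ with probability $\pi_b(a|x)(K-v(x,a))/(K-s)$. Hence, for each action vector $\mathbf a=(a^0,\dots,a^n)$,
$$\begin{aligned}\mathbb P(c,\mathbf a,\text{steering})&=v(x,a^0)\,\mathbb Q(c,\mathbf a),\\ \mathbb P(c,\mathbf a,\text{yielding})&\le(K-v(x,a^0))\,\mathbb Q(c,\mathbf a).\end{aligned}\tag{3}$$
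This also shows that zero denominators carry no mass.

*Pooling.* Transitions have the same kernel under both laws, and the new weight $u^0$ equals $v(x,a^0)$. So (2) holds at step $h+1$ with $W(x)$ replaced by $\mathbb E_{\mathbb Q}[u^0\mid C_{h+1}=c]$.

If trajectory $j$ has the same state as trajectory $0$ in $c$, exchanging the two trajectories preserves both $\mathbb Q$ and the event $\{C_{h+1}=c\}$. Thus all the weights at that state have the same conditional expectation. Their mean is $W(x)$, so this expectation is $W(x)$. The induction is complete.

Adding the two lines of (3) gives $\mathbb P(c,\mathbf a)\le K\,\mathbb Q(c,\mathbf a)$. Marginalizing to the live pair proves the theorem. □

### A.2. Error bound for random clipped flows

The next lemma shows that sampling errors add up in squares along the horizon, despite the clipping.

**Lemma 1** (Random clipped flows). *Let $\pi$ be a sub-policy. Let $Z\ge0$ be a random function on states and pairs, with $Z(x_0)=1$ and*
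$$Z(x,a)=\min\{Z(x)\pi(a|x),\ Kd_b(x,a)\,\xi(x,a)\},$$
*where each $\xi(e)\ge0$ has mean one. Suppose that for each $h$, the values of $Z$ on the pairs of layer $h$ are measurable for a $\sigma$-field $\mathcal F_h$. Suppose also that for some $m>0$ and all $y\in\mathcal X_{h+1}$,*
$$\mathbb E[Z(y)|\mathcal F_h]=\sum_eZ(e)P(y|e),\qquad\operatorname{Var}(Z(y)|\mathcal F_h)\le\frac Km\,\mathbb E[Z(y)|\mathcal F_h].$$
*Then*
$$\mathbb E\sum_eZ(e)R(e)\ge\bar\rho(\pi)-\sqrt{\frac{K|\mathcal X|}m+K\sum_ed_b(e)\operatorname{Var}\xi(e)}.$$

*Proof.* Let $F$ be the clipped flow. Concavity of the minimum gives $\mathbb EZ\le F$ by induction. The flow $F$ is the occupancy of the sub-policy $\tilde\pi(a|x)=F(x,a)/F(x)$, whose value functions $\tilde V,\tilde Q$ lie in $[0,1]$. In particular, $\bar\rho(\pi)\le1$.

Let $g(t)=(1-t)_+^2$. It is convex and nonincreasing, and $g'$ is 2-Lipschitz. For a state or pair $z$, put $\Phi(z)=F(z)\,\mathbb E\,g(Z(z)/F(z))$, with $\Phi(z)=0$ if $F(z)=0$.

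For $e=(x,a)$ with $F(e)>0$, we have $Z(e)/F(e)\ge\min\{Z(x)/F(x),\xi(e)\}$. Since $g(\min\{s,t\})\le g(s)+g(t)$,
$$\Phi(e)\le\tilde\pi(a|x)\Phi(x)+Kd_b(e)\operatorname{Var}\xi(e).\tag{4}$$

For a state $y$, apply $\mathbb Eg(Y)\le g(\mathbb EY)+\operatorname{Var}Y$ conditionally on $\mathcal F_h$. Then use Jensen's inequality with weights $F(e)P(y|e)/F(y)$, and the bound $\mathbb EZ(y)\le F(y)$. This gives
$$\Phi(y)\le\sum_eP(y|e)\Phi(e)+K/m.\tag{5}$$

Multiply (4) by $\tilde Q(e)$ and (5) by $\tilde V(y)$, and sum. As $\Phi(x_0)=0$ and $\tilde Q=R+P\tilde V$, the terms telescope to
$$\sum_eR(e)\Phi(e)\le\frac{K|\mathcal X|}m+K\sum_ed_b(e)\operatorname{Var}\xi(e).$$
By Cauchy–Schwarz, $\sum_eR(e)\,\mathbb E(F(e)-Z(e))_+\le\big(\bar\rho(\pi)\sum_eR(e)\Phi(e)\big)^{1/2}$. The claim follows. □

*Proof of Theorem 2.* Work under $\mathbb Q$, with $m=n+1$. Let $N(x)$ count the trajectories visiting $x$, and set
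$$Z(x)=\frac{N(x)W(x)}m,\qquad Z(x,a)=\frac{N(x)\pi_b(a|x)v(x,a)}m,\qquad\xi(x,a)=\frac{N(x)}{m\,d_b(x)}.$$
Here and below, $\xi=1$ when its denominator vanishes.

Given the trajectories up to their states at step $h$, the variable $Z(y)=\frac1m\sum_iu^i\mathbf 1\{x^i_{h+1}=y\}$ is a sum of independent terms in $[0,K/m]$, with the required mean. So Lemma 1 applies, and $\sum_ed_b(e)\operatorname{Var}\xi(e)\le|\mathcal X|/m$.

By (3) and symmetry, the agent plays $e$ while steering with probability $\mathbb E_{\mathbb Q}Z(e)$. Rewards collected while yielding are nonnegative, which finishes the proof. □

### A.3. Near optimality

*Proof of Theorem 3.* Safety follows from Theorem 1, conditionally on the first half of the data. Let $D=|\mathcal X||\mathcal A|$ and $\lambda=\sqrt{KD\log(3nH)/n}$. We may assume $\lambda\le1/4$, since the bound is otherwise trivial. Let $\hat\rho$ be the value of the linear program.

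*Step 1: the program has a large value.* Take a Markov policy $\pi^*\in\Pi_K$ with return $\rho_K$. Define $Z(x_0)=1$ and
$$Z(x,a)=\min\{Z(x)\pi^*(a|x),KN(x,a)/n\},\qquad Z(y)=\sum_eZ(e)\hat P(y|e).$$
This flow is feasible. Each logged transition from $e$ carries weight $Z(e)/N(e)\le K/n$, which is determined before its outcome is drawn.

Lemma 1 therefore applies, with $m=n$, $\xi(e)=N(e)/(nd_b(e))$, and $\mathcal F_h$ including the actions of step $h$. Also $\mathbb E[Z(e)\hat R(e)]=\mathbb E[Z(e)]R(e)$. Hence
$$\mathbb E\hat\rho\ge\rho_K-\sqrt{2KD/n}\ge\rho_K-\sqrt2\,\lambda.\tag{6}$$

*Step 2: a uniform inequality.* For functions $w$ on pairs and $V$ on states, both valued in $[0,1]$, attach to each logged transition $(e,r,x')$ the number
$$z=\lambda\,w(e)\,\big(r+V(x')-R(e)-PV(e)\big)\in[-\tfrac12,\tfrac12].$$
Let $\Xi=\sup_{w,V}\sum(z-z^2)$, where the sum runs over the $nH$ transitions.

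For fixed $w$ and $V$, the product $\prod(1+z)$ has mean one, and $z-z^2\le\log(1+z)$. The expected maximum over a grid of mesh $1/(nH)$ is thus at most the logarithm of the grid size, which is at most $2D\log(nH+1)$. Rounding to the grid changes each $z$ by at most $1/(nH)$, and the sum by at most $2$. So
$$\mathbb E\,\Xi\le4D\log(3nH).\tag{7}$$

*Step 3: the value is real.* Let $f$ be the solution of the program, $\pi$ its sub-policy, and $F$ the true clipped flow of $\pi$. Let $\mathcal C$ be the set of pairs with $F(x)\pi(a|x)>Kd_b(x,a)$. Let $V,Q\in[0,1]$ be the true values of $\pi$ with these pairs removed:
$$Q=R+PV,\qquad V(x)=\sum_{a:(x,a)\notin\mathcal C}\pi(a|x)Q(x,a).$$
Put $\Delta=\hat R+\hat PV-Q$. Telescoping along $F$ and along $f$ gives
$$\begin{aligned}\bar\rho(\pi)&=V(x_0)+K\sum_{e\in\mathcal C}d_b(e)Q(e),\\ \hat\rho&=V(x_0)+\sum_{e\in\mathcal C}f(e)Q(e)+\sum_ef(e)\Delta(e).\end{aligned}\tag{8}$$

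Let $\chi^2=\sum_{e:\,d_b(e)>0}(N(e)/n-d_b(e))^2/d_b(e)$, so that $\mathbb E\chi^2\le D/n$. The first line of (8) gives $K\sum_{\mathcal C}d_bQ^2\le1$. By the capacity constraint and Cauchy–Schwarz,
$$\sum_{e\in\mathcal C}(f(e)-Kd_b(e))Q(e)\le\sqrt{K\chi^2}.\tag{9}$$

Now apply Step 2 to this $V$ and to $w(e)=(1-2\lambda Q(e))\,nf(e)/(KN(e))$, with $w(e)=0$ if $N(e)=0$. Note that $w(e)^2\le nf(e)/(KN(e))$. Write $Y=r+V(x')$, and let $\hat{\mathbb E}_e$ be the empirical mean at $e$. Since $\hat{\mathbb E}_e(Y-Q)^2=\hat{\mathbb E}_eY^2-Q^2-2Q\Delta$, the terms in $Q\Delta$ cancel, leaving
$$\frac{K\,\Xi}{\lambda n}\ge\sum_ef(e)\Delta(e)-\lambda\sum_ef(e)\big(\hat{\mathbb E}_eY^2-Q(e)^2\big).$$
We have $Y^2\le3r+V(x')^2$. By Jensen's inequality,
$$\sum_ef(e)\hat P(V^2)(e)\le\sum_xf(x)V(x)^2\le\sum_ef(e)Q(e)^2.$$
Therefore $\sum_ef(e)\Delta(e)\le3\lambda\hat\rho+K\Xi/(\lambda n)$. Together with (8) and (9),
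$$\bar\rho(\pi)\ge(1-3\lambda)\hat\rho-\sqrt{K\chi^2}-\frac{K\,\Xi}{\lambda n}.$$

Taking expectations and using (6) and (7) gives $\mathbb E\bar\rho(\pi)\ge\rho_K-(8+\sqrt2)\lambda$. The shield loses at most another $\sqrt2\lambda$ by Theorem 2, and $8+2\sqrt2<11$. □

## B. Proofs for linear MDPs (Section 3.3)

Fix an integer $T$. By Markov's inequality applied every $2H$ steps, any policy is still running at step $T$ with probability at most $\omega=2^{-\lfloor T/(2H)\rfloor}$.

A *draw* is the transition of a fresh logged trajectory at a uniform time in $\{0,\dots,T-1\}$. If that trajectory has already ended, the draw is a dummy with zero features, zero reward and no successor. All lists consist of independent draws. Let $\nu$ be the law of the drawn pair. For any function $g$ on pairs with values in $[0,1]$, extended by zero to the dummy,
$$T\nu(g)\le d_b(g)\le T\nu(g)+H\omega.\tag{10}$$

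### B.1. The bootstrapped set is small

**Lemma 2** (Coverage). *Let $\tau\in(0,1]$ and let $k$ be a multiple of $J$. With probability at least $1-2^{-J}$, a list $\mathcal S$ of $k$ draws satisfies $\nu\{\|\alpha_{\mathcal S}\|^2>\tau\}\le4DJ/(\tau k)$.*

*Proof.* Take a block of $k/J$ draws and one further draw $e$. Let $t$ be the squared norm of the coefficients of $e$ on the block. Consider the orthogonal projector onto the column space of the feature matrix of these $k/J+1$ draws. Its trace is at most $D$, and its diagonal entry for $e$ is $t/(1+t)$, read as $1$ if $t=\infty$.

By symmetry, $\mathbb E[t/(1+t)]\le DJ/k$, so $\mathbb P(t>\tau)\le2DJ/(\tau k)$. By Markov's inequality, each of the $J$ independent blocks satisfies the claimed bound with probability at least $1/2$. Lengthening a list can only decrease $\|\alpha\|$. □

### B.2. From additive to multiplicative error

**Lemma 3** (Risk ratio under bootstrapping). *Let $\beta=2kD\sqrt J$. With probability at least $1-2^{-J}$, every policy $\pi$ that always plays the actions of $\mathfrak B$ with their baseline probabilities satisfies*
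$$d^\pi(E)\le(K+\beta\operatorname{viol}(\pi))\,d_b(E)\quad\text{for all measurable }E\subseteq\mathcal X.$$

*Proof.* The $\nu$-integrable linear functions of $\phi$ form a subspace of $L^1(\nu)$ of dimension at most $D$. By Auerbach's lemma, it has a basis of unit vectors $g_j$ whose coordinate functionals have norm one. Put $s=\sum_j|g_j|$. Then $\nu(s)\le D$, and outside a single null set,
$$|c(e)|\le s(e)\,\nu(|c|)\quad\text{for every such function }c.$$
By Markov's inequality, with probability at least $1-2^{-J}$, one of the $J$ lists has $\sum_is(e_i)\le2kD$. Fix that list.

Let $\Gamma(x,\cdot)=\sum_{a:(x,a)\in\mathfrak B}\pi_b(a|x)P(\cdot|x,a)$. Given $E$, define
$$g=\sum_{t\ge0}\Gamma^t\mathbf 1_E,\qquad c=Pg.$$
The value $g(x)$ is at most the baseline's expected number of visits to $E$ from $x$. Thus $g\le H$, and $c$ is a nonnegative linear function of $\phi$. At any fixed time, the baseline expectation of $c$ is at most the expected number of later visits to $E$. Hence $\nu(c)\le d_b(E)$.

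It follows that the vector $(c(e_i))_i$ has norm at most $2kD\,d_b(E)$. Outside $\mathfrak B$, we have $c(e)=\sum_i\alpha_i(e)c(e_i)$. Therefore
$$c\,\mathbf 1_{\mathfrak B^c}=\langle\theta,\psi\rangle\ge0\quad\text{for some }\theta\text{ with }\|\theta\|\le\beta\,d_b(E).$$

The flow equation and the bootstrapping constraint give
$$d^\pi(g)=g(x_0)+d^\pi(c)=g(x_0)+d^\pi(\langle\theta,\psi\rangle)+d^\pi(\Gamma g).$$
Since $g-\Gamma g=\mathbf 1_E$, we obtain $d^\pi(E)=g(x_0)+d^\pi(\langle\theta,\psi\rangle)$. The same identity holds for $\pi_b$. Consequently,
$$d^\pi(E)\le g(x_0)+Kd_b(\langle\theta,\psi\rangle)+\|\theta\|\operatorname{viol}(\pi)\le(K+\beta\operatorname{viol}(\pi))\,d_b(E).\qquad\square$$

### B.3. Bootstrapping preserves the benchmark

Let $L=K/\epsilon$. Let $\mathcal P(x)$ be the set of action distributions that equal $\pi_b(\cdot|x)$ on bootstrapped actions and are at most $L\pi_b(\cdot|x)$ everywhere. Call a policy *admissible* if it is stationary, belongs to $\Pi_K$, and takes its values in $\mathcal P(x)$. The baseline is admissible.

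**Lemma 4** (Admissible comparators). *For every $\pi\in\Pi_K$, some admissible $\pi^\circ$ has $\rho(\pi^\circ)\ge\rho(\pi)-2Kd_b(\mathfrak B)-\epsilon$.*

*Proof.* Any occupancy is also that of the stationary policy given by its conditional law of actions. Indeed, both solve the same flow equation, whose finite solution is unique because episodes end. So we may take $\pi$ stationary.

Let $q(x)$ be the baseline probability of the bootstrapped actions at $x$. Define the sub-policy $\pi'(a|x)=(1-q(x))\pi(a|x)\mathbf 1\{(x,a)\notin\mathfrak B\}$. Its occupancy $f$ satisfies $f\le d^\pi\le Kd_b$. It stops early with probability at most $d^\pi(q)+d^\pi(\mathfrak B)\le2Kd_b(\mathfrak B)$, and loses at most that much return.

On states, write $f=w\,d_b$. Outside $\mathfrak B$, define the slack $s(x,a)=K\pi_b(a|x)-w(x)\pi'(a|x)$, which is nonnegative almost everywhere. Consider a policy that starts in the steering mode and acts as follows.

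- While steering, it plays $a$ and keeps steering with probability $\pi'(a|x)$.
- In either mode, it plays each bootstrapped action with its baseline probability, and then yields.
- In either mode, it spreads all remaining probability over the other actions in proportion to $s(x,\cdot)$, and then yields.

We claim that the state occupancy of the yielding mode over the first $t$ steps is at most $(K-w)d_b$. This is clear initially. Assume it for $t$. The mass assigned by the third rule then has density at most
$$w\Big(1-q-\sum_a\pi'(a|x)\Big)+(K-w)(1-q)=\sum_as(x,a).$$
The mass assigned to a bootstrapped action has density at most $K\pi_b(a|x)$. So the flow of pairs that lead to the yielding mode is at most $Kd_b-f$. Its image under $P$ is at most
$$K(d_b-\delta_{x_0})-(f-\delta_{x_0})\le(K-w)d_b.$$
This proves the claim for $t+1$. It also shows that the total occupancy of pairs is at most $Kd_b$.

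The return of this policy is at least that of $\pi'$. Mix its occupancy with $d_b$, giving weight $\epsilon$ to the latter, and let $\pi^\circ$ be the corresponding stationary policy. Its state density is at least $\epsilon$, so its action ratios are at most $K/\epsilon$. It copies the baseline on $\mathfrak B$. Setting $\pi^\circ=\pi_b$ on the exceptional null set makes it admissible. □

### B.4. Solving the additive problem

Let $\Pi'$ contain the time-dependent Markov policies that take values in $\mathcal P(x)$ before step $T$ and follow $\pi_b$ afterwards.

**Lemma 5** (Additive solver). *Let $\xi\in(0,1)$, and suppose $\omega\le\xi^2/(100KH^2)$. Using $\operatorname{poly}(D,H,K,T,J,k,1/\xi)$ fresh draws and polynomial time, one can compute a mixture $\bar\pi$ of policies in $\Pi'$ such that, with probability at least $1-2^{-J}$,*
$$\operatorname{viol}(\bar\pi)\le\xi\qquad\text{and}\qquad\rho(\bar\pi)\ge\rho(\pi^\circ)-\xi\ \text{ for every admissible }\pi^\circ.$$

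*Proof.* Set
$$\Lambda=2/\xi,\qquad\eta=\xi/7,\qquad I=\lceil2\Lambda(KT+H+1)/\eta\rceil^2.$$
Reserve $M=IT(1+Jk)$ lists of $k'$ draws each. Let $G$ be the set of pairs with $\|\alpha\|^2\le\tau$ for all these lists. We choose $\tau$, and then $k'$, below.

*A stopped problem.* Stop an episode when it selects a pair outside $G$ or reaches step $T$. Let $\kappa(\pi)$ be the probability of being stopped. Let $\rho'(\pi)$ and $m(\pi)$ be the expected sums of the rewards and of $\psi$ before stopping. With $\sigma(\theta)=Kd_b(\langle\theta,\psi\rangle_+)$, define for $\|\theta\|\le1$
$$\mathcal L(\pi,\theta)=\rho'(\pi)-\Lambda\big[H\kappa(\pi)+\langle\theta,m(\pi)\rangle-\sigma(\theta)\big].$$
Since $\|\psi\|\le1$, we have $\|d^\pi(\psi)-m(\pi)\|\le H\kappa(\pi)$. Hence
$$\min_\theta\mathcal L(\pi,\theta)\le\rho(\pi)-\Lambda\operatorname{viol}(\pi).\tag{11}$$
An admissible $\pi^\circ$ has $\langle\theta,m(\pi^\circ)\rangle\le\sigma(\theta)$ and $\kappa(\pi^\circ)\le Kd_b(G^c)+\omega$. So for all $\theta$,
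$$\mathcal L(\pi^\circ,\theta)\ge\rho(\pi^\circ)-(1+\Lambda H)\big(Kd_b(G^c)+\omega\big).\tag{12}$$

*Backups.* Let $|V|\le B:=1+2\Lambda H$ and $b\in\{0,1\}$. Estimate $bR(e)+PV(e)$ by $\sum_i\alpha_i(e)(br_i+V(x_i'))$, using a list whose outcomes have not been read. Condition on the pairs of all lists and on the outcomes already read.

By linearity, the error is the inner product of $\alpha(e)$ with a vector of independent, centered, bounded variables. All the vectors $\alpha(e)$ lie in one subspace of dimension at most $D$. Apply Hoeffding's inequality along an orthonormal basis of that subspace. With probability at least $1-\delta_0$, the error is at most
$$\eta_0=(B+1)\sqrt{2\tau D\log(2D/\delta_0)}$$
simultaneously for all $e\in G$. Take $\delta_0=2^{-J}/(3M)$.

*Planning and evaluation.* Maximizing $\mathcal L(\cdot,\theta)$ over $\Pi'$ is a $T$-step control problem, with reward $R-\Lambda\langle\theta,\psi\rangle$ and stopping penalty $\Lambda H$. Its values lie in $[-B,B]$. Run backward induction with the estimated backups, clipping state values to this interval. The greedy step over $\mathcal P(x)$ fills the non-bootstrapped actions in decreasing order of value, up to their caps.

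By induction, the estimates at step $t$ are within $(T-t)\eta_0$ of both the optimal values and the values of the greedy policy. That policy is therefore $2T\eta_0$-optimal. The same recursion for a fixed policy estimates each of the $Jk$ coordinates of $m(\pi)$ within $T\eta_0$.

An inverse-polynomial $\tau$ thus provides an $\eta$-optimal policy for any $\theta$, and an estimate $\hat m$ with $\|\hat m-m(\pi)\|\le\eta/\Lambda$. Given $\tau$, use Lemma 2 with $\lceil\log_2(1/\delta_0)\rceil$ blocks per list, together with (10) and the assumption on $\omega$. A polynomial $k'$ makes the last term of (12) at most $\eta$, except with probability $2^{-J}/3$.

*Estimating $\sigma$.* Let $\hat\sigma(\theta)$ be $KT$ times the mean of $\langle\theta,\psi\rangle_+$ over $k'$ further draws. It is convex and $KT$-Lipschitz. By (10), its bias is at most $KH\omega\le\eta/(2\Lambda)$. By Rademacher contraction and the bounded differences inequality, its deviation is $O(KT\sqrt{J/k'})$ uniformly on the unit ball, except with probability $2^{-J}/3$. A polynomial $k'$ thus gives $|\hat\sigma-\sigma|\le\eta/\Lambda$.

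*Iteration.* Run $I$ rounds of projected online gradient descent on the unit ball. In round $i$, compute an $\eta$-optimal policy $\pi_i$ for $\theta_i$, estimate $\hat m_i$, and incur the loss $\theta\mapsto\hat\sigma(\theta)-\langle\theta,\hat m_i\rangle$. This uses each reserved list once.

For convex $C$-Lipschitz losses on the unit ball, the average regret is at most $2C/\sqrt I$ (Zinkevich, 2003). Here $C\le KT+H+1$, so it is at most $\eta/\Lambda$. Let $\bar\pi$ be the uniform mixture of the $\pi_i$. For every $\theta$,
$$\mathcal L(\bar\pi,\theta)\overset{(a)}\ge\frac1I\sum_i\mathcal L(\pi_i,\theta_i)-5\eta\overset{(b)}\ge\frac1I\sum_i\mathcal L(\pi^\circ,\theta_i)-6\eta\overset{(c)}\ge\rho(\pi^\circ)-\xi.$$
The steps use:

(a) the regret bound, and the errors of $\hat m_i$ and $\hat\sigma$ at both $\theta$ and $\theta_i$;

(b) the $\eta$-optimality of $\pi_i$, since $\mathcal L$ depends only on the first $T$ steps of a policy;

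(c) inequality (12).

By (11), $\rho(\bar\pi)-\Lambda\operatorname{viol}(\bar\pi)\ge\rho(\pi^\circ)-\xi$. This gives the return bound. Taking $\pi^\circ=\pi_b$ gives $\operatorname{viol}(\bar\pi)\le(1+\xi)/\Lambda\le\xi$. □

### B.5. Safe policy improvement

*Proof of Theorem 4.* We prove the claim with loss $5\epsilon$; rescaling $\epsilon$ gives the statement. If $K\le1+\epsilon$, return $\pi_b$, since $\rho_K\le K\rho(\pi_b)\le\rho(\pi_b)+\epsilon$.

Otherwise, let $\delta'=\min\{\delta,\epsilon^2L^{-T}/2\}$. Let $J$ be the least positive integer with $(J+2)2^{-J}\le\delta'$, and set
$$k=J\lceil8DJTK/\epsilon\rceil,\qquad\xi=\epsilon^2/(2\beta).$$
The quantities $J$, $k$ and $1/\xi$ are polynomial in $T$ and in the parameters of the theorem, whereas $\omega$ decays exponentially in $T/H$. So some polynomially bounded $T$ satisfies the hypothesis of Lemma 5. Fix it.

With probability at least $1-\delta'$, the conclusions of Lemma 2 (for all $J$ lists, with $\tau=1$), Lemma 3 and Lemma 5 all hold. On this event, (10) gives $d_b(\mathfrak B)\le\epsilon/K$. Lemmas 3–5 then give
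$$\rho(\bar\pi)\ge\rho_K-4\epsilon,\qquad d^{\bar\pi}(E)\le(K+\epsilon^2/2)\,d_b(E)\ \text{ for all }E.$$

On every dataset, $\bar\pi$ is a mixture of policies in $\Pi'$, so its trajectory law is at most $L^T$ times the baseline's. The failure event therefore adds at most $\delta'L^T\le\epsilon^2/2$ to the expected ratio. Thus $\mathbb E\,d^{\bar\pi}(E)\le(K+\epsilon^2)d_b(E)$.

The final mixture with the baseline costs at most $\epsilon$ in return. Since $K-1>\epsilon$, it brings both ratios down to at most $(1-\epsilon)(K+\epsilon^2)+\epsilon\le K$. □

## C. Proofs of the lower bounds (Section 4)

### C.1. Tabular rate

*Proof of Theorem 5.* The initial state gives no reward and leads uniformly to one of $S=|\mathcal X|-1$ final states. Let $k=\lfloor(|\mathcal A|-1)/2\rfloor$. Each final state $x$ has actions $(j,+)$ and $(j,-)$ for $j\le k$, each with baseline probability $1/(Kk)$. Their rewards are Bernoulli with means $1/2\pm\epsilon\sigma_{x,j}$, where $\sigma_{x,j}\in\{-1,1\}$ and $\epsilon\le1/4$. The other actions give zero reward and take the remaining baseline probability. Playing uniformly among the good actions shows that $\rho_K\ge1/2+\epsilon$.

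Draw the signs independently and uniformly. Each logged play of $(j,\pm)$ at $x$ with reward $r$ casts the vote $\pm(2r-1)$. Let $Y_{x,j}$ be the sum of these votes. The posterior mean of $\sigma_{x,j}$ is $\tanh(Y_{x,j}\operatorname{artanh}2\epsilon)$, whose absolute value is at most $4\epsilon|Y_{x,j}|$. Every learner thus has average return at most
$$1/2+4\epsilon^2\,\mathbb E\max_j|Y_{x,j}|.$$

The expected number of votes is $\bar N=2n/(SKk)\ge\log(2k)$. For $|t|\le1$, we have $\mathbb E\exp(t\sigma_{x,j}Y_{x,j})\le\exp(2\epsilon|t|\bar N+t^2\bar N)$. Taking $|t|=\sqrt{\log(2k)/\bar N}$ gives
$$\mathbb E\max_j|Y_{x,j}|\le2\sqrt{\bar N\log(2k)}+2\epsilon\bar N.$$
With $\epsilon=1/(32\sqrt{\bar N\log(2k)})$, the average return is at most $1/2+\epsilon/2$. Some choice of signs therefore has regret at least $\epsilon/2$. Conclude with $S\ge|\mathcal X|/2$ and $|\mathcal A|/4\le k\le|\mathcal A|/2$. □

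### C.2. Unknown features

*Proof of Theorem 6.* Layers $1,\dots,\ell+1$ each have $m=2^\ell$ states. The actions are $0$ and $1$, and the baseline is uniform. Action $a$ earns $a/\ell$ in layers $1,\dots,\ell$, and nothing elsewhere. In $M_0$, every transition is uniform on the next layer. Always playing $1$ belongs to $\Pi_2$ there and has return $1$.

The other MDPs $M_z$ are indexed by a key $z=(j_1,\dots,j_{\ell+1};a_1,\dots,a_\ell)$, with $j_h\in\mathcal X_h$. The first transition is uniform. The pair $(j_h,a_h)$ leads to $j_{h+1}$, and every other pair of layer $h$ leads uniformly to $\mathcal X_{h+1}\setminus\{j_{h+1}\}$. Two features per layer, one for the initial state and one for the reward make each MDP linear.

In $M_z$, the state $j_{\ell+1}$ can be reached only along the key. The baseline reaches it with probability $2^{-\ell}/m$. Let $p_{\mathcal D}(z)$ be the probability that the policy learned from the dataset $\mathcal D$ plays $a_1,\dots,a_\ell$ when shown $j_1,\dots,j_\ell$. Safety for the set $\{j_{\ell+1}\}$ gives
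$$\mathbb E_{M_z}\,p_{\mathcal D}(z)\le K2^{-\ell}.$$

A dataset that avoids all the states $j_h$ is at least as likely in $M_z$ as in $M_0$. Therefore
$$\mathbb E_{M_0}\big[p_{\mathcal D}(z)\,\mathbf 1\{\mathcal D\text{ avoids all }j_h\}\big]\le K2^{-\ell}.$$
Average over uniformly chosen $j_1,\dots,j_{\ell+1}$. In $M_0$, for each action word, the probability of playing that word while meeting no logged state after $x_0$ is then at most $K2^{-\ell}$.

A logged state is met with probability at most $n(\ell+1)/m\le1/16$. By Hoeffding's inequality, the fraction of words with more than $5\ell/8$ ones is at most $e^{-\ell/32}\le1/(16K)$. Hence
$$\mathbb E\,\rho(\hat\pi)\le\frac58+\frac1{16}+\frac1{16}=\frac34.\qquad\square$$
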